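# Barycentric model aggregation in the Wasserstein space: minimax rates and the exact threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target distribution on the real line is approximated by a Wasserstein barycenter of $J$ candidate models, and each distribution is observed through a sample of size $n$. Androulakis, Papayiannis and Yannacopoulos proved that the empirically calibrated barycenter is consistent for fixed $J$. We determine the minimax risk of this problem, up to universal constants, for all $n$ and $J$, every level of misspecification and every class of distributions defined by a tail condition. The calibrated barycenter attains this risk without tuning or truncation. The number of candidates enters only through $(\log J)/n$, however heavy the tails. For growing collections with bounded second moments, strong consistency holds for every collection if and only if $\log J_n=o(n)$. Rates for the weights are also obtained.

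## 1 Introduction

Forecasters, sensors and statistical models often supply competing probability distributions for one quantity. A Wasserstein barycenter (Agueh and Carlier, 2011) merges them into one distribution, which on the real line amounts to averaging their quantile functions. When data from the target are available, the weights can be learned by bringing the barycenter as close as possible to these data (Papayiannis and Yannacopoulos, 2018). This paper determines how accurate the resulting aggregate is, and how many models can be aggregated from a given amount of data.

Our starting point is the work of Androulakis, Papayiannis and Yannacopoulos (2025). For a fixed number $J$ of candidates with finite second moments, they use $\Gamma$-convergence to prove that the empirical weights approach the optimal ones (their Theorem 2) and that the calibrated barycenter converges almost surely to the optimal barycenter (their Theorem 3). These results give no rate.

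The same estimator underlies the distributional synthetic controls of Gunsilius (2023), for which Van Dijcke, Gunsilius and Wright (2024) justify bootstrap bands under regularity conditions. In a multi-period version, Zhang, Zhang and Zhang (2024) bound the error of the weights by a term of order $Jn^{-1/4}$ plus misfit terms, assuming an interior optimum and a well-conditioned Gram matrix. Alvarez and Orestes (2026) develop inference for regularized quantile mixtures with many components, and give conditions under which the sampling error in the components may be ignored. Here that error is the main object of study.

Two other minimax problems are related to ours. In convex aggregation (Tsybakov, 2003; Lecué, 2013) the dictionary is known, whereas our candidates are estimated. In the estimation of the barycenter of a random measure (Bigot et al., 2018; Bourarach, Heck and Patilea, 2026) no weights are calibrated.

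Our main contribution, Theorem 3, is the following formula. Suppose that all distributions belong to a class $\mathcal C$ defined by a tail condition, and that the target is within distance $\rho$ of the barycentric model. Then the minimax risk for the optimal barycenter, in squared Wasserstein distance, is within universal constant factors of

$$A\Big(\frac1n\Big)+\min\Big\{\rho^2,\;K\Big(\frac{\log J}{n}\Big)\Big\},\tag{1}$$

where $A$ and $K$ are explicit moduli of $\mathcal C$. The calibrated barycenter attains (1) for all $\mathcal C$ and $\rho$ simultaneously. For example, under a bound on the moment of order $p>2$, $p\neq4$, with $\rho$ unrestricted and $\log J\le n$, the risk has order

$$\Big(\frac{\log 2J}{n}\Big)^{\min\{1/2,\;1-2/p\}}.$$

The first term of (1) is the cost of estimating one distribution, and we claim no novelty for it. For bounds of this type see Fournier and Guillin (2015), Singh and Póczos (2018), Dedecker and Merlevède (2019) and, at the critical moment order, Tran (2026). The second term is the cost of aggregation, which to our knowledge has not been determined before. We also extend the almost sure theorem of Androulakis et al. from fixed $J$ to $\log J_n=o(n)$, and show that this range cannot be enlarged.

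The proof for fixed $J$ rests on uniform convergence of the empirical objective. With heavy tails, this already fails for polynomially many candidates. We replace it by a one-sided estimate, in which the extreme quantiles of the candidates never need to be controlled uniformly. The principle that least squares needs only one-sided control is familiar from Mendelson (2015).

Section 2 describes the aggregation problem. Section 3 proves the upper bounds, the lower bounds and the consistency threshold. Section 4 treats specific model families, including smooth ones, and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 The aggregation problem in Wasserstein space

Let $\mathcal P_2(\mathbb R)$ be the set of probability measures with finite second moment, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. If $q_\mu$ denotes the left-continuous quantile function of $\mu$, then $\mathcal W_2(\mu,\nu)=\|q_\mu-q_\nu\|$.

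A *configuration* consists of a target $\mu_0$ and candidates $\mu_1,\dots,\mu_J$ in $\mathcal P_2(\mathbb R)$, with quantile functions $q_0,\dots,q_J$. From each $\mu_j$ we observe $n$ independent draws, with empirical quantile function $q_{j,n}$, and we put $z_j=q_{j,n}-q_j$. In all upper bounds and consistency statements, **the dependence between different samples is arbitrary**. The lower bounds use independent samples.

For $w$ in the unit simplex $\Delta_J$, the barycenter $\mu_B(w)$ and its empirical version have quantile functions $q_B(w)=\sum_jw_jq_j$ and $q_{B,n}(w)=\sum_jw_jq_{j,n}$. The population and empirical objectives are

$$F(w)=\tfrac12\|q_B(w)-q_0\|^2,\qquad F_n(w)=\tfrac12\|q_{B,n}(w)-q_{0,n}\|^2 .$$

Let $\mathbb W_*$ be the set of minimizers of $F$ on $\Delta_J$. Fix $w^*\in\mathbb W_*$, and let $w_n^*$ be any measurable minimizer of $F_n$. The functions $q^*=q_B(w^*)$ and $q_n^*=q_{B,n}(w_n^*)$ are projections onto convex sets, so they do not depend on these choices. They are the quantile functions of the *optimal barycenter* $\mu_B^*$ and the *calibrated barycenter* $\mu_{B,n}^*$.

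Put $r=q_0-q^*$ and call $\|r\|$ the *misspecification*. The projection property gives, for $w\in\Delta_J$,

$$\ell(w):=-\langle r,q_B(w)-q^*\rangle\ge0.\tag{2}$$

The *excess risk* of a weight vector is

$$\mathcal E(w):=\mathcal W_2^2(\mu_B(w),\mu_0)-\mathcal W_2^2(\mu_B^*,\mu_0)=\|q_B(w)-q^*\|^2+2\ell(w).\tag{3}$$

For $\mathcal C\subset\mathcal P_2(\mathbb R)$ and $\rho\in[0,\infty]$, the minimax risk is

$$\mathcal R_{n,J}(\mathcal C,\rho)=\inf_{\widehat\mu}\,\sup\;\mathbb E\,\mathcal W_2^2(\widehat\mu,\mu_B^*).$$

The infimum is over all estimators based on the $J+1$ independent samples. The supremum is over configurations in $\mathcal C^{J+1}$ with $\|r\|\le\rho$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3 Optimality and consistency of the barycentric estimator

Among many heavy-tailed samples, some will contain very large observations. These can raise $F_n$ far above $F$. They cannot lower it by much, because the population functions carry little $L^2$ mass near the endpoints of $(0,1)$. We therefore bound the empirical objective from below at all weights, and from above only at the deterministic point $w^*$. These are quantitative forms of the liminf and limsup inequalities of $\Gamma$-convergence.

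### 3.1 Preliminaries on tail classes

The *tail profile* of $\mu$ is the nonincreasing function

$$Q_\mu(u)=\sup\{x\ge0:\ \mu(\{y:|y|\ge x\})\ge u\},\qquad 0<u<1.$$

If $X\sim\mu$ and $U$ is uniform on $(0,1)$, then $Q_\mu(U)$ has the law of $|X|$.

**Definition 1 (Tail class).** A nonempty set $\mathcal C\subset\mathcal P_2(\mathbb R)$ with bounded second moments is a *tail class* if $\mu\in\mathcal C$ and $Q_\nu\le Q_\mu$ imply $\nu\in\mathcal C$.

Bounds on the support, on a moment of order $p\ge2$, or on the profile by a function in $L^2$ all define tail classes. Atoms and disconnected supports are allowed.

**Definition 2 (Moduli).** For $\delta\ge0$, let $\Theta_\delta$ be the set of nonincreasing functions $\theta:(0,1)\to[0,1]$ with $\int_0^1\theta^2\le\delta$. For a nonnegative nonincreasing $H\in L^2(0,1)$, put

$$A_H(\delta)=\int_0^1H(u)^2\min\{1,\sqrt{\delta/u}\}\,du,\qquad K_H(\delta)=\sup_{\theta\in\Theta_\delta}\int_0^1H^2\theta .$$

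The moduli of a tail class are $A(\delta)=\sup_{\mu\in\mathcal C}A_{Q_\mu}(\delta)$ and $K(\delta)=\sup_{\mu\in\mathcal C}K_{Q_\mu}(\delta)$.

By Lemma 1 in the Appendix, $K_H\le A_H$, and for $0<\delta<1$,

$$K_H(\delta)\asymp\int_0^\delta H^2+\Big(\delta\int_\delta^1H^4\Big)^{1/2}.\tag{4}$$

This is the formula of Holmstedt (1970) for the interpolation functional of $H^2$ between $L^1$ and $L^2$.

Every configuration lies in the tail class $\bigcup_j\{\nu:Q_\nu\le Q_{\mu_j}\}$, whose moduli tend to zero with $\delta$ by dominated convergence. Our bounds therefore give a rate under exactly the hypotheses of Androulakis et al.

### 3.2 Quantitative convergence of the calibration problems

We begin with one sample. Write $\bar s=\min\{s,1-s\}$ and $I_\delta=(2\delta,1-2\delta)$, with $I_\delta=\emptyset$ for $\delta\ge1/4$.

**Proposition 1.** *Let $H\in L^2(0,1)$ be nonincreasing, with $Q_\mu\le H$. Let $q$ be the quantile function of $\mu$, let $q_n$ be its empirical version, and put*

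$$z=q_n-q,\qquad D_\delta=\int_{I_\delta}\big(H(\bar s)|z(s)|+z(s)^2\big)\,ds .$$

*Then $\mathbb ED_0\le512A_H(1/n)$, and for every $\delta>0$,*

$$\mathbb P\big(D_\delta>512\{A_H(1/n)+K_H(\delta)\}\big)\le3e^{-n\delta/3}.$$

*Proof.* We may assume that $H\not\equiv0$, that $\delta<1/4$, and that the observations are $q(U_i)$ with $U_i$ independent and uniform. Let $\Phi$ and $\Phi_n$ be the true and empirical distribution functions, so that $\Phi_n(x)=n^{-1}\#\{i:U_i\le\Phi(x)\}$. Put

$$m(x)=\min\{\Phi(x),1-\Phi(x)\},\qquad M(u)=\frac1u\int_0^uH .$$

The function $M$ is nonincreasing and $M\ge H$. The definition of $Q_\mu$ gives

$$|q(s)|\le H(\bar s),\qquad\text{and}\qquad m(x)\ge a>0\ \Longrightarrow\ |x|\le H(a)\le M(a).\tag{5}$$

*Step 1: Reduction to distribution functions.* We use a weighted form of a classical device (see Bobkov and Ledoux, 2019). Let $\Sigma_x=(\Phi(x)\wedge\Phi_n(x),\,\Phi(x)\vee\Phi_n(x)]$. Since $q(s)\le x$ if and only if $s\le\Phi(x)$, and likewise for $q_n$,

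$$|z(s)|=\int\mathbf 1\{s\in\Sigma_x\}\,dx,\qquad z(s)^2=2\int|x-q(s)|\,\mathbf 1\{s\in\Sigma_x\}\,dx.\tag{6}$$

Almost surely, $\Sigma_x$ is empty whenever $m(x)=0$. Hence

$$D_\delta\le\int_{\{m>0\}}\int_{\Sigma_x\cap I_\delta}\big(3H(\bar s)+2|x|\big)\,ds\,dx .$$

Concavity of $v\mapsto\int_0^vH$ gives $|\int_a^vH|\le M(a)|v-a|$ for $a\in(0,1)$ and $v\in[0,1]$. As $H(\bar s)\le H(s)+H(1-s)$, it follows that

$$\int_{\Sigma_x}H(\bar s)\,ds\le2M(m(x))\,|\Phi_n(x)-\Phi(x)| .$$

By (5), the inner integral in the bound for $D_\delta$ is therefore at most $8M(m(x))|\Phi_n(x)-\Phi(x)|$. Thus $D_0\le8V_0$, where

$$V_\delta=\int_{\{m>\delta\}}M(m(x))\,|\Phi_n(x)-\Phi(x)|\,dx .$$

Now let $\delta>0$. By Chernoff's inequality, with probability at least $1-2e^{-n\delta/3}$ each of the intervals $(0,\delta]$ and $[1-\delta,1)$ contains at most $2n\delta$ of the $U_i$. On this event $\Sigma_x\cap I_\delta=\emptyset$ whenever $m(x)\le\delta$, and so $D_\delta\le8V_\delta$.

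*Step 2: The mean.* Put $\theta(u)=\min\{1,(nu)^{-1/2}\}$. Then

$$\mathbb E|\Phi_n(x)-\Phi(x)|\le\min\{2m(x),\sqrt{m(x)/n}\}\le2m(x)\theta(m(x)).$$

Let $a=2^{-k}$ with $k\ge2$. By (5), the set $\{a<m\le2a\}$ has measure at most $2M(a)$. Its contribution to $\mathbb EV_0$ is at most

$$8aM(a)^2\theta(a)\le16\int_{a/2}^aM^2\theta .$$

Summing over $k$ and applying Lemma 1(c) gives $\mathbb EV_\delta\le\mathbb EV_0\le64A_H(1/n)$. This proves the first claim.

*Step 3: Concentration.* We follow the martingale method of Yurinskii (1974). Let $V_\delta^{(i)}$ be the value of $V_\delta$ when $U_i$ is replaced by $1/2$. This replacement changes $\Phi_n(x)$ by at most $1/n$, and only where $m(x)\ge\bar U_i$. By (5),

$$|V_\delta-V_\delta^{(i)}|\le b(U_i)/n,\qquad b(v):=2M(\bar v\vee\delta)^2 .$$

Since $V_\delta^{(i)}$ does not depend on $U_i$, the Doob martingale differences $d_i$ of $V_\delta$ satisfy $|d_i|\le(b(U_i)+\mathbb Eb(U_i))/n$.

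Write $\lambda=K_M(\delta)$. Lemma 1(b) gives $M(\delta)^2\le\lambda/\delta$ and $\int_0^1M(v\vee\delta)^4dv\le\lambda^2/\delta$. Consequently

$$|d_i|\le\frac{4\lambda}{n\delta},\qquad\sum_{i=1}^n\mathbb E[d_i^2\mid U_1,\dots,U_{i-1}]\le\frac{4\,\mathbb Eb(U_1)^2}{n}\le\frac{32\lambda^2}{n\delta}.$$

The inequality of Freedman (1975) states that martingale differences bounded by $B$, with total conditional variance at most $\sigma^2$, satisfy

$$\mathbb P\Big(\sum_i d_i\ge x\Big)\le\exp\Big\{-\frac{x^2}{2(\sigma^2+Bx)}\Big\}.$$

Taking $x=8\lambda$ gives $\mathbb P(V_\delta>\mathbb EV_\delta+8\lambda)\le e^{-n\delta/2}$. Since $\lambda\le4K_H(\delta)$ by Lemma 1(c), Steps 1 and 2 complete the proof. ∎

The next result is the one-sided estimate. Put $h(w)=q_{B,n}(w)-q^*$, so that

$$\|q_{B,n}(w)-q_0\|^2-\|r\|^2=\|h(w)\|^2-2\langle r,h(w)\rangle .$$

**Proposition 2.** *Consider a configuration in a tail class $\mathcal C$. Let $S_n$ be the smallest nonnegative number such that*

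$$\|h(w)\|^2-2\langle r,h(w)\rangle\ \ge\ \tfrac12\|h(w)\|^2+\tfrac18\mathcal E(w)-S_n\qquad\text{for all }w\in\Delta_J.\tag{7}$$

*Then $\mathbb ES_n\le C\{A(1/n)+K(n^{-1}\log J)\}$.*

*Proof. Step 1: A deterministic bound.* Fix $\delta>0$, and put $I=I_\delta$, $T=(0,1)\setminus I$ and $\tau^2=4K(\delta)$. Subscripts $I$ and $T$ indicate the domain of integration. If $\delta<1/4$, then (5) and Lemma 1(b) give

$$\|q_j\|_T^2\le2\int_0^{2\delta}Q_{\mu_j}^2\le4\int_0^\delta Q_{\mu_j}^2\le\tau^2,\qquad 0\le j\le J.$$

If $\delta\ge1/4$, the same conclusion follows from $\|q_j\|^2\le4\int_0^{1/4}Q_{\mu_j}^2$. Define

$$Z_\delta=\max_{0\le i,j\le J}\int_I\big(|q_i||z_j|+z_j^2\big).$$

Fix $w$, and write $h=h(w)=g+z$ with $g=q_B(w)-q^*$ and $z=\sum_jw_jz_j$. By convexity,

$$\|r\|_T\le2\tau,\qquad\|g\|_T\le2\tau,\qquad|\langle r,z\rangle_I|\le2Z_\delta,\qquad\|z\|_I^2\le Z_\delta .$$

On $T$ we have no bound for $z$, so there we substitute $z=h-g$:

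$$\begin{aligned}2\langle r,h\rangle&=2\langle r,g\rangle+2\langle r,z\rangle_I+2\langle r,h-g\rangle_T\\&\le-2\ell(w)+4Z_\delta+4\tau\|h\|+8\tau^2\\&\le-2\ell(w)+4Z_\delta+\tfrac14\|h\|^2+24\tau^2 .\end{aligned}$$

Moreover $\|g\|^2=\|g\|_T^2+\|h-z\|_I^2\le4\tau^2+2\|h\|^2+2Z_\delta$, so (3) gives

$$\tfrac18\mathcal E(w)\le\tfrac12\tau^2+\tfrac14\|h\|^2+\tfrac14Z_\delta+\tfrac14\ell(w).$$

Adding the two estimates and using $\ell\ge0$, we obtain

$$S_n\le5Z_\delta+100K(\delta)\qquad\text{for every }\delta>0.\tag{8}$$

*Step 2: Integration.* For each pair $(i,j)$, apply Proposition 1 to $\mu_j$ with $H=\max\{Q_{\mu_i},Q_{\mu_j}\}$. For this choice $|q_i(s)|\le H(\bar s)$, $A_H\le2A$ and $K_H\le2K$. A union bound and (8) give

$$\mathbb P\big(S_n>C\{A(1/n)+K(\delta)\}\big)\le3(J+1)^2e^{-n\delta/3}.$$

Let $L=\log(3(J+1)^2)\ge1$ and take $\delta=3(L+t)/n$ with $t\ge0$. By Lemma 1(a), $K(\delta)\le\sqrt{1+t}\,K(3L/n)$. Hence

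$$\mathbb P\big(S_n>C\sqrt{1+t}\,\{A(1/n)+K(3L/n)\}\big)\le e^{-t}.$$

Integration yields $\mathbb ES_n\le C\{A(1/n)+K(3L/n)\}$. Finally $3L\le C\max\{1,\log J\}$, so Lemma 1(a) gives $K(3L/n)\le C\{A(1/n)+K(n^{-1}\log J)\}$. ∎

Comparing the empirical minimizer with $w^*$ now gives the upper bounds.

**Theorem 1.** *For every configuration in a tail class $\mathcal C$ and all $n,J\ge1$,*

$$\mathbb E\,\mathcal W_2^2(\mu_{B,n}^*,\mu_B^*)\le C\Big[A\Big(\frac1n\Big)+\min\Big\{\|r\|^2,K\Big(\frac{\log J}n\Big)\Big\}\Big],\tag{9}$$

$$\mathbb E\,\mathcal E(w_n^*)\le C\Big[A\Big(\frac1n\Big)+K\Big(\frac{\log J}n\Big)\Big].\tag{10}$$

*Proof.* Let $h=q_n^*-q^*$ and $z^*=\sum_jw_j^*z_j$. The inequality $F_n(w_n^*)\le F_n(w^*)$ reads $\|h-r-z_0\|^2\le\|z^*-r-z_0\|^2$. Expanding it gives

$$\|h\|^2-2\langle r,h\rangle\le2\langle z_0,h\rangle+\|z^*\|^2-2\langle r+z_0,z^*\rangle\le\tfrac14\|h\|^2+N_n,\tag{11}$$

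where

$$N_n=5\|z_0\|^2+2\|z^*\|^2+2|\langle r,z^*\rangle| .$$

Since $w^*$ is deterministic, convexity and the first claim of Proposition 1 give

$$\mathbb EN_n\le C\max_{i,j}\ \mathbb E\int_0^1\big(|q_i||z_j|+z_j^2\big)\le CA(1/n).$$

By (7) and (11),

$$\tfrac14\|h\|^2+\tfrac18\mathcal E(w_n^*)\le N_n+S_n .$$

Inserting $2\langle r,h\rangle\le\frac12\|h\|^2+2\|r\|^2$ into (11) also gives $\frac14\|h\|^2\le N_n+2\|r\|^2$. Take expectations in both inequalities and apply Proposition 2. ∎

We turn to the weights themselves. The Gram matrix of the candidates may be singular, and the minimizers may lie on the boundary of $\Delta_J$. Distances between weight vectors are Euclidean.

**Theorem 2.** *For every configuration in a tail class $\mathcal C$, there is $\kappa>0$ such that $\mathcal E(w)\ge\kappa\operatorname{dist}(w,\mathbb W_*)^2$ on $\Delta_J$. For any such $\kappa$,*

$$\mathbb E\operatorname{dist}(w_n^*,\mathbb W_*)\le C\min\bigg\{\Big(\frac{A(1/n)+K(n^{-1}\log J)}{\kappa}\Big)^{1/2},\ \frac{J^{5/2}A(1/n)}{\kappa}\bigg\}.$$

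*In particular, the left side is $O(n^{-1/2})$ for every fixed configuration with $\int_0^1Q_{\mu_j}(u)^2u^{-1/2}du<\infty$ for all $j$.*

*Proof.* By (3), $\mathbb W_*$ is the subset of $\Delta_J$ defined by $q_B(w)=q^*$ and $\ell(w)=0$. This is a finite system of linear equations, because the $q_j$ span a finite-dimensional space. By the theorem of Hoffman (1952), the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the size of the residual. Thus, on $\Delta_J$, $\operatorname{dist}(w,\mathbb W_*)$ is at most a constant times $\|q_B(w)-q^*\|+\ell(w)$. Since $\ell$ is bounded, $\kappa$ exists. The first bound now follows from (10).

For the second we use a standard perturbation argument (see Bonnans and Shapiro, 2000). Let $\bar w$ be the point of $\mathbb W_*$ nearest to $w_n^*$, and let $v=w_n^*-\bar w$. Optimality gives $\nabla F_n(w_n^*)\cdot v\le0$. By convexity of $F$,

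$$\tfrac\kappa2|v|^2\le F(w_n^*)-F(\bar w)\le(\nabla F-\nabla F_n)(w_n^*)\cdot v\le2\sqrt J\,Y_n|v|,$$

where $Y_n=\max_{0\le i,j\le J}|\langle q_{i,n},q_{j,n}\rangle-\langle q_i,q_j\rangle|$. Each term in this maximum is at most $\int(|q_i||z_j|+|q_j||z_i|+z_i^2+z_j^2)$. Proposition 1 gives $\mathbb EY_n\le CJ^2A(1/n)$, which proves the second bound.

The last claim follows by using the tail class generated by the configuration. ∎

If the Gram matrix is nonsingular, $\kappa$ can be taken to be its smallest eigenvalue. Under a bound on a moment of order $p>4$, the first estimate is at most of order $\kappa^{-1/2}(\log(2J)/n)^{1/4}$, and the second gives the root-$n$ rate for each fixed configuration (see Section 4.1). Neither estimate contains a misfit term.

### 3.3 Minimax optimality of the barycentric estimator

We now show that no estimator improves on (9), for any tail class. The proof combines Assouad's method with a mixture version of Le Cam's method (see Tsybakov, 2009).

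**Theorem 3.** *For every tail class $\mathcal C$, all $n,J\ge1$ and all $\rho\in[0,\infty]$,*

$$\mathcal R_{n,J}(\mathcal C,\rho)\asymp A\Big(\frac1n\Big)+\min\Big\{\rho^2,K\Big(\frac{\log J}n\Big)\Big\},$$

*with universal constants, and $\mu_{B,n}^*$ attains this rate. Moreover, if $J\ge2$, every estimator $\widehat w$ with values in $\Delta_J$ satisfies*

$$\sup\ \mathbb E\,\mathcal E(\widehat w)\ge cK\Big(\frac{\log J}n\Big),\tag{12}$$

*where the supremum is over configurations in $\mathcal C^{J+1}$ with $r=0$.*

*Proof.* The upper bound is (9). For the lower bounds, take $\mu\in\mathcal C$. For $k\in\mathbb Z$ let $p_k$ be the Lebesgue measure of $E_k=\{2^k\le Q_\mu<2^{k+1}\}$. Lemma 2 in the Appendix provides laws $\nu_t\in\mathcal C$, indexed by $t\in[0,1]^{\mathbb Z}$, such that

$$\mathcal W_2^2(\nu_t,\nu_{t'})\ge\frac1{80}\sum_k4^kp_k|t_k-t_k'|,\qquad\chi^2(\nu_{t'},\nu_t)\le\frac1{16}\sum_kp_k(t_k-t_k')^2.\tag{13}$$

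Here $\chi^2(P',P)=\int(dP'/dP-1)^2dP$. Recall that the total variation distance is at most $\frac12\sqrt{\chi^2}$.

*Step 1: The term $A(1/n)$.* Let $\Lambda$ be a finite set of indices with $p_k>0$, and put $\eta_k=\min\{1,(np_k)^{-1/2}\}$. For $\sigma\in\{0,1\}^\Lambda$, let $\nu^\sigma$ be the law $\nu_t$ with $t_k=\sigma_k\eta_k$ on $\Lambda$ and $t_k=0$ elsewhere. Take $\mu_0=\mu_1=\nu^\sigma$, and let all other candidates be the point mass at zero. Then $r=0$ and $\mu_B^*=\nu^\sigma$.

Only $2n$ observations depend on $\sigma$. If two values of $\sigma$ differ in one coordinate, the laws of the data have $\chi^2$ divergence at most $(1+\frac1{16n})^{2n}-1<1$. Their total variation distance is thus at most $1/2$.

Given $\widehat\mu$, let $\widehat\sigma$ minimize $\sigma\mapsto\mathcal W_2(\widehat\mu,\nu^\sigma)$. Then $\mathcal W_2(\widehat\mu,\nu^\sigma)\ge\frac12\mathcal W_2(\nu^{\widehat\sigma},\nu^\sigma)$. If $\sigma$ is uniformly distributed, each coordinate of $\widehat\sigma$ is wrong with probability at least $1/4$. By (13),

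$$\mathcal R_{n,J}(\mathcal C,\rho)\ge\frac1{1280}\sum_{k\in\Lambda}4^kp_k\eta_k .$$

On the other hand,

$$A_{Q_\mu}(1/n)\le\sum_k4^{k+1}\int_0^{p_k}\min\{1,(nu)^{-1/2}\}\,du\le8\sum_{k:\,p_k>0}4^kp_k\eta_k .$$

Taking suprema over $\Lambda$ and $\mu$ gives $\mathcal R_{n,J}(\mathcal C,\rho)\ge cA(1/n)$.

*Step 2: The aggregation term.* Put $\delta=n^{-1}\log J$. Since $K(0)=0$, we may assume that $J\ge2$ and $K(\delta)>0$. Choose $\mu\in\mathcal C$ and $\theta\in\Theta_\delta$ with $\int Q_\mu^2\theta\ge K(\delta)/2$. Let $t_k$ be the mean of $\theta$ on $E_k$, with $t_k=0$ if $p_k=0$. Then

$$\sum_kp_kt_k^2\le\delta,\qquad\int Q_\mu^2\theta\le4\sum_k4^kp_kt_k .$$

By (13), the laws $\nu=\nu_0$ and $\nu'=\nu_t$ satisfy

$$\chi^2(\nu',\nu)\le\frac{\log J}{16n},\qquad\mathcal W_2^2(\nu,\nu')\ge\frac{K(\delta)}{640}.\tag{14}$$

There is nothing to prove if $\rho=0$. Otherwise, rescale both laws by a common factor in $(0,1]$ so that $\mathcal W_2^2(\nu,\nu')=\min\{\rho^2,K(\delta)/640\}$. They remain in $\mathcal C$, and their divergence is unchanged.

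Take $\nu'$ as the target. Under $P_0$, let all candidates equal $\nu$. Then $\mu_B^*=\nu$ and $\|r\|\le\rho$. Under $P_j$, for $1\le j\le J$, replace the $j$th candidate by $\nu'$. Then $\mu_B^*=\nu'$ and $r=0$. Lemma 3 in the Appendix gives

$$\mathcal R_{n,J}(\mathcal C,\rho)\ge c\min\{\rho^2,K(\delta)\}.$$

Together with Step 1, this proves the minimax formula.

*Step 3: The weights.* Use the hypotheses of Step 2 with the pair (14), without rescaling. Under $P_j$, $j\ge1$, we have $\mathcal E(w)=(1-w_j)^2\mathcal W_2^2(\nu,\nu')$. Let $L_j=dP_j/dP_0$. Lemma 3 gives $\operatorname{Var}_0L_j\le J/16$. By the Cauchy–Schwarz inequality and $\sum_j\widehat w_j^2\le1$,

$$\frac1J\sum_j\mathbb E_j\widehat w_j=\frac1J+\frac1J\,\mathbb E_0\sum_j\widehat w_j(L_j-1)\le\frac1J+\frac1J\Big(\sum_j\operatorname{Var}_0L_j\Big)^{1/2}\le\frac34 .$$

Jensen's inequality yields $J^{-1}\sum_j\mathbb E_j(1-\widehat w_j)^2\ge1/16$, which proves (12). ∎

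When the model is well specified, the size of the collection therefore costs nothing in estimating the barycenter, but it still limits the quality of the weights.

The function $\min\{1,(nu)^{-1/2}\}$ belongs to $\Theta_{\log(en)/n}$, so $A(1/n)\le K(\log(en)/n)$. Hence (10) and (12) also match, for every tail class, whenever $J\ge\max\{n,2\}$.

### 3.4 The threshold for statistical consistency

Theorem 3 settles the question of uniform consistency.

**Corollary 1.** *Let the tail class $\mathcal C$ contain a law other than the point mass at zero. Then $\mathcal R_{n,J_n}(\mathcal C,\infty)\to0$ if and only if $x^2$ is uniformly integrable over $\mathcal C$ and $\log J_n=o(n)$.*

*Proof.* For $\delta,\varepsilon\in(0,1)$,

$$\int_0^\delta Q_\mu^2\le K_{Q_\mu}(\delta)\le A_{Q_\mu}(\delta)\le\int_0^\varepsilon Q_\mu^2+\sqrt{\delta/\varepsilon}\int_0^1Q_\mu^2 .$$

So each modulus tends to zero with $\delta$ exactly when $x^2$ is uniformly integrable over $\mathcal C$. Also, $K$ is nondecreasing and positive on $(0,\infty)$. Apply Theorem 3. ∎

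For a fixed infinite collection, uniform integrability is not needed. Let $\mu_0,\mu_1,\mu_2,\dots$ have bounded second moments, and let each be observed through an infinite i.i.d. sequence. At stage $n$, calibrate over the first $J_n$ candidates, using the first $n$ observations of each sequence. Let $q_\infty^*$ be the projection of $q_0$ onto the closed convex hull of $\{q_j:j\ge1\}$. It is almost everywhere equal to the quantile function of a law $\mu_\infty^*$.

**Theorem 4.** *Let $J_n\to\infty$. The convergence*

$$\mathcal W_2(\mu_{B,n}^*,\mu_\infty^*)\to0\qquad\mathbb P\text{-a.s.}$$

*holds for every such collection and sampling scheme if and only if $\log J_n=o(n)$.*

*Proof.* For sufficiency we combine strong recovery sequences with a weak lower bound, as in the convergence of convex sets introduced by Mosco (1969).

Assume that $\log J_n=o(n)$. Let $\Phi_j$ and $\Phi_{j,n}$ be the true and empirical distribution functions, and put

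$$B=\sup_j\|q_j\|,\qquad\eta_n=\max_{j\le J_n}\|\Phi_{j,n}-\Phi_j\|_\infty .$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that

$$\mathbb P(\|\Phi_{j,n}-\Phi_j\|_\infty>\varepsilon)\le2e^{-2n\varepsilon^2}.\tag{15}$$

A union bound and the Borel–Cantelli lemma give $\eta_n\to0$ almost surely. For each fixed $j$, also $\|z_j\|\to0$ almost surely (Androulakis et al., 2025, Lemma 1). We work on the intersection of these events, and write $r=q_0-q_\infty^*$.

*Step 1: The limsup inequality.* Let $f$ be a finite convex combination of the $q_j$, $j\ge1$. Its empirical version is admissible for large $n$ and converges to $f$. Since $q_{0,n}\to q_0$, we get $\limsup_n\|q_n^*-q_0\|\le\|f-q_0\|$. Taking the infimum over $f$ gives

$$\limsup_n\|q_n^*-q_0\|\le\|r\|.\tag{16}$$

*Step 2: The liminf inequality.* Put $g_n=q_B(w_n^*)$. By (16), the sequence $q_n^*-g_n$ is bounded in $L^2$.

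Fix $\varepsilon\in(0,1/4)$, and take $n$ so large that $\eta_n\le\varepsilon$. For $j\le J_n$, the interval $\Sigma_x$ of the $j$th sample can meet $I_\varepsilon$ only if $\varepsilon\le\Phi_j(x)\le1-\varepsilon$. By Markov's inequality this forces $|x|\le B/\sqrt\varepsilon$. So (6) gives

$$\int_{I_\varepsilon}|q_n^*-g_n|\le\max_{j\le J_n}\int_{I_\varepsilon}|z_j|\le\frac{2B\eta_n}{\sqrt\varepsilon}\longrightarrow0 .$$

Bounded functions with compact support are dense in $L^2(0,1)$, so $q_n^*-g_n\to0$ weakly. Now

$$\|q_n^*-q_\infty^*\|^2=\big(\|q_n^*-q_0\|^2-\|r\|^2\big)+2\langle r,q_n^*-g_n\rangle+2\langle r,g_n-q_\infty^*\rangle .$$

The first term has nonpositive upper limit by (16). The second tends to zero, and the third is nonpositive by the projection property. This proves sufficiency.

*Step 3: Necessity.* Suppose that $\log J_n\ge an$ along a subsequence, with $a>0$. Let the target be the point mass at zero. Let every candidate put mass $e^{-a/2}$ at $0$ and the rest at $1$, and take independent samples.

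Along the subsequence, the probability that no candidate sample consists entirely of zeros is at most

$$\exp(-J_ne^{-an/2})\le\exp(-e^{an/2}),$$

which is summable. So almost surely $\mu_{B,n}^*=\mu_0$ infinitely often, whereas $\mu_\infty^*=\mu_1\neq\mu_0$. ∎

Theorem 3 of Androulakis et al. is the special case in which the last member of a finite collection is repeated indefinitely, together with its sample.

## 4 Rates for specific model families

### 4.1 Moment and power-tail families

For $2<p\le\infty$, let $\mathcal C_p$ be the class of laws with $\|Q_\mu\|_{L^p}\le1$. Put $\beta=p/(p-2)$, with $\beta=1$ for $p=\infty$. For nonincreasing $\theta:(0,1)\to[0,1]$, Hölder's inequality and its equality case give

$$\sup_{\mu\in\mathcal C_p}\int Q_\mu^2\theta=\|\theta\|_{L^\beta}.$$

For $\delta\le1$, this norm is maximized over $\Theta_\delta$ by $\mathbf 1_{(0,\delta)}$ when $\beta\ge2$, and by the constant $\sqrt\delta$ when $\beta\le2$. Direct integration gives the first three rows below, and the last row uses (4). Entries are orders of magnitude for $0<\delta\le1$, with constants depending only on $p$. For $\delta\ge1$ one has $K(\delta)=K(1)$.

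| Class | $A(1/n)$ | $K(\delta)$ |
|---|---|---|
| $\mathcal C_p$, $2<p<4$ | $n^{-(1-2/p)}$ | $\delta^{1-2/p}$ |
| $\mathcal C_4$ | $\sqrt{\log(en)/n}$ | $\sqrt\delta$ |
| $\mathcal C_p$, $4<p\le\infty$ | $n^{-1/2}$ | $\sqrt\delta$ |
| $Q_\mu(u)\le u^{-1/4}$ | $\log(en)/\sqrt n$ | $\sqrt{\delta\log(e/\delta)}$ |

At the critical order the two logarithms add:

$$\mathcal R_{n,J}(\mathcal C_4,\infty)\asymp\min\Big\{1,\sqrt{\frac{\log(en)+\log J}{n}}\Big\}.$$

For $p\ne4$, the excess risk bounds (10) and (12) match for every $J\ge2$.

### 4.2 Families with regular densities

The lower bounds of Section 3.3 use discrete laws. The next result shows that, when the misspecification is unrestricted, regular densities do not improve the rate for bounded distributions. Let $\mathcal D$ be the set of laws on $[0,1]$ with a density between $1/2$ and $2$.

**Theorem 5.** *For $n\ge1$, $J\ge2$ and $0\le\rho\le1$,*

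$$\mathcal R_{n,J}(\mathcal D,\rho)\asymp\frac1n+\min\Big\{\rho^2,\ \rho\sqrt{\frac{\log J}n}\Big\},$$

*and $\mu_{B,n}^*$ attains this rate.*

*Proof. Step 1: The upper bound.* Each $q_j$ is $2$-Lipschitz, so $\|z_j\|\le2\|\Phi_{j,n}-\Phi_j\|_\infty$. By (15),

$$\mathbb E\|z_j\|^2\le C/n,\qquad\mathbb E\max_j\|z_j\|\le C\sqrt{n^{-1}\log J}.$$

Thus $\mathbb EN_n\le C(n^{-1}+\rho n^{-1/2})$ in (11). By (2), $\langle r,h\rangle\le\rho\max_j\|z_j\|$, so (11) gives

$$\mathbb E\|h\|^2\le C\big(n^{-1}+\rho\sqrt{n^{-1}\log J}\big).$$

As in Theorem 1, we also have $\frac14\|h\|^2\le N_n+2\rho^2$, whence $\mathbb E\|h\|^2\le C(n^{-1}+\rho^2)$.

*Step 2: The lower bound.* For $a$ in a small closed disc about the origin of $\mathbb R^2$, let $\pi_a\in\mathcal D$ have quantile function

$$s+\sqrt2\,a_1\sin(\pi s)+\sqrt2\,a_2\sin(2\pi s).$$

Then $\mathcal W_2(\pi_a,\pi_{a'})=|a-a'|$, and barycenters correspond to convex combinations of parameters. The density of $\pi_a$ is smooth in $(a,x)$ and at least $1/2$, so $\chi^2(\pi_{a'},\pi_a)\le C_0|a-a'|^2$ for a universal $C_0$. Fix $c_0>0$ such that $C_0c_0^2\le1/16$ and the disc has radius at least $2c_0$.

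First take $\mu_0=\mu_1=\pi_a$, with $a=(0,0)$ or $a=(c_0n^{-1/2},0)$, and let the other candidates be uniform. As in Step 1 of Theorem 3, the two laws of the data are within $1/2$ in total variation. This gives the lower bound $c/n$.

Next let $\rho>0$, and put

$$R=c_0\rho,\qquad\varepsilon=c_0\min\{\rho,\sqrt{n^{-1}\log J}\},\qquad b=\sqrt{R\varepsilon}.$$

Give the target the parameter $(R,0)$ and the first candidate the parameter $(0,0)$. This ensures $\|r\|\le\rho$.

Under $P_0$, give all other candidates the parameter $(0,b)$. The optimal barycenter then has parameter $(0,0)$. Under $P_j$, for $2\le j\le J$, move the $j$th candidate to $(\varepsilon,b)$. The optimal parameter becomes $\frac R{R+\varepsilon}(\varepsilon,b)$, because the residual at this point is orthogonal to $(\varepsilon,b)$ and has negative inner product with $(0,b)$.

The two optimal barycenters are at least $b/2$ apart, and $C_0\varepsilon^2\le(\log J)/(16n)$. Lemma 3 bounds the risk below by $b^2/40$, which has the order of the second term. ∎

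## 5 Conclusions

The calibrated Wasserstein barycenter is minimax optimal, up to universal constants, over every tail class and at every level of misspecification. The cost of aggregation depends on the number of candidates only through $(\log J)/n$. The condition $\log J_n=o(n)$ is the exact threshold for strong consistency, and also for uniform consistency over uniformly square integrable classes.

One gap remains in the results for the weights. For $2\le J<n$, the excess risk bounds (10) and (12) may differ by a factor of order at most $\sqrt{\log(en)/\log J}$. Among the classes $\mathcal C_p$, this happens only at $p=4$. Our arguments use the quantile representation and independence within each sample, so they do not cover multivariate or serially dependent observations.

## References

Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 904–924.

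Alvarez, L. A. F. and V. M. Orestes (2026). Quantile mixture models: Theory and applications. arXiv:2612.35512.

Androulakis, E., G. I. Papayiannis and A. N. Yannacopoulos (2025). Barycentric model aggregation in the Wasserstein space of distributions and a variational approach to consistency. arXiv:2507.11719.

Bigot, J., R. Gouet, T. Klein and A. López (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12, 2253–2289.

Bobkov, S. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261(1259).

Bonnans, J. F. and A. Shapiro (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Bourarach, N., G. Heck and V. Patilea (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: Three sampling regimes. arXiv:2612.35086.

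Dedecker, J. and F. Merlevède (2019). Behavior of the empirical Wasserstein distance in $\mathbb R^d$ under moment conditions. *Electron. J. Probab.* 24.

Fournier, N. and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 707–738.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Gunsilius, F. F. (2023). Distributional synthetic controls. *Econometrica* 91, 1105–1117.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Math. Scand.* 26, 177–199.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19, 2153–2166.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

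Mendelson, S. (2015). Learning without concentration. *J. ACM* 62(3), Article 21.

Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.* 3, 510–585.

Papayiannis, G. I. and A. N. Yannacopoulos (2018). A learning algorithm for source aggregation. *Math. Methods Appl. Sci.* 41, 1033–1039.

Singh, S. and B. Póczos (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

Tran, B. T. (2026). Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Van Dijcke, D., F. Gunsilius and A. Wright (2024). Return to office and the tenure distribution. arXiv:2405.04352.

Yurinskii, V. V. (1974). Exponential bounds for large deviations. *Theory Probab. Appl.* 19, 154–155.

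Zhang, L., X. Zhang and X. Zhang (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

## Appendix: Auxiliary results for Sections 3 and 4

**Lemma 1.** *Let $H\in L^2(0,1)$ be nonnegative and nonincreasing.*

*(a) $K_H$ is nondecreasing, $K_H\le A_H$, and $K_H(\lambda\delta)\le\sqrt\lambda\,K_H(\delta)$ for $\lambda\ge1$.*

*(b) For $0<\delta<1$,*

$$\max\Big\{\int_0^\delta H^2,\ \Big(\delta\int_0^1H(u\vee\delta)^4du\Big)^{1/2}\Big\}\le K_H(\delta)\le\int_0^\delta H^2+\Big(\delta\int_\delta^1H^4\Big)^{1/2}.$$

*(c) (Hardy's inequality.) If $M(u)=u^{-1}\int_0^uH$ and $\theta:(0,1)\to[0,1]$ is nonincreasing, then $\int M^2\theta\le4\int H^2\theta$. In particular $M\in L^2(0,1)$ and $K_M\le4K_H$.*

*Proof.* (a) The sets $\Theta_\delta$ increase with $\delta$. Every $\theta\in\Theta_\delta$ satisfies $u\theta(u)^2\le\delta$, which gives $K_H\le A_H$. If $\theta\in\Theta_{\lambda\delta}$, then $\theta/\sqrt\lambda\in\Theta_\delta$.

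(b) For the upper bound, use $\theta\le1$ on $(0,\delta)$ and the Cauchy–Schwarz inequality on $(\delta,1)$. The first lower bound comes from $\theta=\mathbf 1_{(0,\delta)}$.

For the second, put $v=(\int_0^1H(u\vee\delta)^4du)^{1/2}$, and assume that $v>0$. Since $v\ge\sqrt\delta H(\delta)^2$, the function $\theta(u)=\sqrt\delta\,H(u\vee\delta)^2/v$ belongs to $\Theta_\delta$. It satisfies $\int H^2\theta\ge\sqrt\delta\,v$.

(c) We have $M(u)=\int_0^1H(tu)\,dt$. Since $\theta(u)\le\theta(tu)$ for $0<t<1$,

$$\int_0^1H(tu)^2\theta(u)\,du\le t^{-1}\int_0^1H^2\theta .$$

Minkowski's integral inequality and $\int_0^1t^{-1/2}dt=2$ give the claim. ∎

**Lemma 2.** *Let $\mu$ belong to a tail class $\mathcal C$, and let $p_k=\mu(\{x:2^k\le|x|<2^{k+1}\})$. For $t\in[0,1]^{\mathbb Z}$, let $\nu_t$ put mass $p_k(\frac14+\frac{t_k}{10})$ at $2^k$ for each $k$, and the remaining mass at zero. Then $\nu_t\in\mathcal C$ and (13) holds.*

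*Proof.* Let $X\sim\mu$. A variable with law $\nu_t$ is obtained by rounding a nonzero $|X|$ down to a power of two, and then replacing it by zero with a suitable probability. Hence $Q_{\nu_t}\le Q_\mu$.

Distinct points $x,y\in\{0\}\cup2^{\mathbb Z}$ satisfy $|x-y|\ge\frac12\max\{x,y\}$, and so $(x-y)^2\ge(x^2+y^2)/8$. For every coupling $(Y,Y')$ of $\nu_t$ and $\nu_{t'}$,

$$\mathbb P(Y=2^k,\,Y'\ne Y)+\mathbb P(Y'=2^k,\,Y'\ne Y)\ge p_k|t_k-t_k'|/10 .$$

Multiplying by $4^k/8$ and summing gives the first inequality in (13).

The law $\nu_t$ has mass at least $p_k/4$ at $2^k$, and at least $1/2$ at zero. With $d_k=t_k'-t_k$, and using $\sum_kp_k\le1$,

$$\chi^2(\nu_{t'},\nu_t)\le\frac4{100}\sum_kp_kd_k^2+\frac2{100}\Big(\sum_kp_kd_k\Big)^2\le\frac1{16}\sum_kp_kd_k^2 .\qquad∎$$

**Lemma 3.** *Let $J\ge2$ and $\chi^2(\nu',\nu)\le(\log J)/(16n)$. Let $P_0$ be the law of independent samples from a configuration in which $J'\in\{J-1,J\}$ specified candidates equal $\nu$. For each such candidate $j$, let $P_j$ be obtained by replacing it with $\nu'$.*

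*Then $L_j=dP_j/dP_0$ has variance at most $(J-1)/16$ under $P_0$. If the optimal barycenter is $\gamma$ under $P_0$ and $\gamma'$ under every other $P_j$, then each estimator has risk at least $\mathcal W_2^2(\gamma,\gamma')/10$ under one of these $J'+1$ laws.*

*Proof.* Under $P_0$ the $L_j$ are independent with mean one, and

$$\operatorname{Var}_0L_j=(1+\chi^2(\nu',\nu))^n-1\le J^{1/16}-1\le(J-1)/16 .$$

The uniform mixture $\bar P$ of the $J'$ alternatives therefore satisfies $\chi^2(\bar P,P_0)\le1/16$. Its total variation distance from $P_0$ is at most $1/8$.

Put $d=\mathcal W_2(\gamma,\gamma')$ and $G=\{\mathcal W_2(\widehat\mu,\gamma)\ge d/2\}$. Outside $G$ we have $\mathcal W_2(\widehat\mu,\gamma')\ge d/2$. The risks under $P_0$ and $\bar P$ thus sum to at least

$$\frac{d^2}4\big(P_0(G)+\bar P(G^c)\big)\ge\frac{7d^2}{32}.$$

One of them is at least $d^2/10$, and the risk under $\bar P$ is the average of the risks under the alternatives. ∎
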